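# On the Risk Optimality of Leave-d-Out Cross-Validation for Differentiable Location Estimators: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Altman and Léger (1995) studied leave-$d$-out cross-validation for choosing between location estimators that equal a sample average up to a remainder of mean square $o(1/n)$. For i.i.d. data with finite variance, they showed that the estimator with the smallest asymptotic variance is chosen with probability tending to 1, provided that the training size $r=n-d$ satisfies $r\to\infty$ and $r/n\to0$. We give a short, self-contained proof under the same assumptions. Up to a term common to all candidates, the criterion is a squared Euclidean distance between training estimates and validation means. One application of the triangle inequality evaluates this distance, with no cross-product term or U-statistic to estimate. The same viewpoint recovers their result for an independent validation sample. It also shows that two of their non-optimality statements do not hold for every pair of estimators that they admit.

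**Keywords:** cross-validation, differentiable statistics, location estimation, selection consistency, sampling without replacement

## 1 Introduction

When several estimators of a parameter are available, it is common to keep the one that best predicts observations withheld from it. Whether cross-validation (CV) then finds the most accurate estimator depends on how much of the sample is withheld.

Stone (1977) found that leave-one-out CV does not reliably prefer the mean to the median for Normal data. Shao (1993) obtained consistent selection of linear models by training on a vanishing fraction of the sample. Altman and Léger (1995, Theorem 3) proved the corresponding result for differentiable location estimators, and this is the theorem that concerns us. Their argument expands the difference of two CV criteria into two variance terms, four U-statistics and further remainders, and then compares the orders of these terms. We know of no other proof at this level of generality.

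Yang (2007) proved consistency of single-split and voting CV for general regression procedures, and Lei (2025) gave a streamlined version for $K$-fold CV. These results require one candidate to have the smaller loss with probability tending to 1, which fails for location estimators with a nonsingular joint Normal limit. The criterion averaged over all splits has been computed explicitly in special cases, for instance by Yang (2007, Proposition 1) for the sample mean against a constant and by Celisse (2014) for projection density estimators.

In this article we complete the square in the criterion and work with its square root. The ingredients are classical. Separating a subsample estimate into a centered average and a remainder, and treating the former by the variance formula for sampling without replacement, is the method of Shao and Wu (1989) for the delete-$d$ jackknife. Criteria defined as distances between training and validation estimates appear in Brookhart and van der Laan (2006). The simplification comes from combining the two: in the distance form, the validation mean is just one more part of the remainder. Apart from elementary inequalities, the proof uses only the weak law of large numbers.

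Section 2 contains three theorems, numbered as in Altman and Léger (1995). Theorems 1 and 2 treat criteria with a single validation mean, and the second half of Theorem 2 has a corrected hypothesis. The main result is Theorem 3, whose proof can be read directly after identity (1). Section 3 gives two examples, one of which explains the correction, and Section 4 concludes. All comparisons are with the 1995 report; we have not consulted its later journal version.

## 2 Prediction Error Criteria as Distances to a Validation Mean

Throughout, $y_1,\dots,y_n$ are i.i.d. with mean $\theta$ and variance $\sigma_y^2<\infty$, and $\bar y$ is their average. The loss of an estimator $\hat\theta$ is $(\hat\theta-\theta)^2$, and its risk is the expected loss. A criterion is *asymptotically loss optimal* if the loss of its choice, divided by the smallest loss among the candidates, tends to 1 in probability. It is *asymptotically risk optimal* if it chooses a candidate of smallest risk with probability tending to 1.

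For any numbers $x_1,\dots,x_m$ with average $\bar x$, and any $t$,

$$
\frac1m\sum_{i=1}^m(x_i-t)^2=\frac1m\sum_{i=1}^m(x_i-\bar x)^2+(t-\bar x)^2. \tag{1}
$$

Squared prediction error therefore ranks estimates by their distance from the validation mean.

The simplest case is an independent copy $y_1^*,\dots,y_n^*$ of the sample, with average $\bar y^*$, and the average prediction loss $APL(\hat\theta)=n^{-1}\sum_i(y_i^*-\hat\theta)^2$.

**Theorem 1** *Let $0<p\le1/2$, and let $n^p(\hat\theta_1-\theta,\hat\theta_2-\theta)$ converge in distribution to a centered nonsingular Normal vector $(Z_1,Z_2)$. For $p<1/2$, APL is asymptotically loss optimal. For $p=1/2$, each estimator is chosen with positive limiting probability, so APL is not asymptotically risk optimal when the risks differ.*

**Proof:** By (1), APL chooses the estimator nearer to $\bar y^*$. If $p<1/2$, then $n^p(\bar y^*-\theta)\xrightarrow{P}0$, and so

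$$
n^{2p}\{(\hat\theta_1-\bar y^*)^2-(\hat\theta_2-\bar y^*)^2\}
=n^{2p}\{(\hat\theta_1-\theta)^2-(\hat\theta_2-\theta)^2\}+o_P(1). \tag{2}
$$

The limit $Z_1^2-Z_2^2$ has no atom at zero. Hence, with probability tending to 1, the two expressions in braces have the same nonzero sign and the estimator with smaller loss is chosen.

If $p=1/2$, then $\sqrt n(\hat\theta_1-\bar y^*,\hat\theta_2-\bar y^*)$ converges in distribution to $(Z_1-W,Z_2-W)$, where $W$ is Normal and independent of $(Z_1,Z_2)$. This vector has a positive density on the plane, so each coordinate is the smaller in absolute value with positive probability. $\square$

The adjusted residual sum of squares is

$$
ARS(\hat\theta_j)=\frac{\Xi_{n,j}}n\sum_{i=1}^n(y_i-\hat\theta_j)^2,
\qquad \Xi_{n,j}=1+\frac{2K_j+o_P(1)}{n^{p+1/2}},
$$

for constants $K_j$. Altman and Léger take $K_j=\lim n^{p+1/2}\operatorname{Cov}(\bar y,\hat\theta_j)/\sigma_y^2$.

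**Theorem 2** *Under the assumptions of Theorem 1, ARS is asymptotically loss optimal for $p<1/2$. If $p=1/2$ and, in addition, $\sqrt n(\hat\theta_1-\bar y,\hat\theta_2-\bar y)$ has a nonsingular Normal limit $(U_1,U_2)$, then each estimator is chosen with positive limiting probability.*

**Proof:** Put $v_n=n^{-1}\sum_i(y_i-\bar y)^2$, which tends to $\sigma_y^2$ in probability. By (1), $ARS(\hat\theta_j)=\Xi_{n,j}\{v_n+(\hat\theta_j-\bar y)^2\}$, so

$$
n^{2p}\{ARS(\hat\theta_j)-v_n\}=n^{2p}(\hat\theta_j-\bar y)^2+2\sigma_y^2K_jn^{p-1/2}+o_P(1). \tag{3}
$$

For $p<1/2$ the middle term on the right tends to zero, and the argument at (2) applies with $\bar y$ in place of $\bar y^*$. For $p=1/2$, $n\{ARS(\hat\theta_1)-ARS(\hat\theta_2)\}$ converges in distribution to $U_1^2-U_2^2+2\sigma_y^2(K_1-K_2)$. This limit has no atom at zero and takes each sign with positive probability. $\square$

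We come to the main result. Let $1\le d<n$ and $r=n-d$, and let $S$ range over the $N=\binom nr$ subsets of $\{1,\dots,n\}$ of size $r$. Write $\hat\theta^S$ for the estimate computed from $(y_i)_{i\in S}$, and $\bar y_{S^C}$ for the average of the other $d$ observations. The leave-$d$-out criterion is

$$
CV_d(\hat\theta)=\frac1N\sum_S\frac1d\sum_{i\notin S}(y_i-\hat\theta^S)^2 .
$$

For an array of numbers indexed by $S$, define the Euclidean norm $\|X_S\|=(N^{-1}\sum_SX_S^2)^{1/2}$. Applying (1) to each validation set gives

$$
CV_d(\hat\theta)=V_n+\|\hat\theta^S-\bar y_{S^C}\|^2, \tag{4}
$$

where $V_n=(Nd)^{-1}\sum_S\sum_{i\notin S}(y_i-\bar y_{S^C})^2$ is the same for every estimator.

**Theorem 3** *Let $\hat\theta_1,\dots,\hat\theta_k$ be a fixed finite family of estimators such that, at sample size $m$,*

$$
\hat\theta_j(y_1,\dots,y_m)=\frac1m\sum_{i=1}^mh_j(y_i)+R_{m,j},
$$

*with $E\,h_j(y_1)=\theta$, $\operatorname{Var}h_j(y_1)=\sigma_j^2<\infty$ and $E(R_{m,j}^2)=o(1/m)$. If $r\to\infty$ and $r/n\to0$, then*

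$$
r\{CV_d(\hat\theta_j)-V_n\}\xrightarrow{P}\sigma_j^2,\qquad j=1,\dots,k. \tag{5}
$$

*In particular, with probability tending to 1, every minimizer of $CV_d$ has the smallest asymptotic variance in the family.*

**Proof:** Fix $j$ and drop it from the notation. Let $\bar h=n^{-1}\sum_ih(y_i)$ and $a_i=h(y_i)-\bar h$, and let $R^S$ be the remainder of $\hat\theta^S$. Then $\hat\theta^S-\bar y_{S^C}=A_S+B_S$, where

$$
A_S=\frac1r\sum_{i\in S}a_i,\qquad B_S=R^S+(\bar h-\theta)-(\bar y_{S^C}-\theta).
$$

A given index lies in a fraction $r/n$ of the sets $S$, and a given pair in a fraction $r(r-1)/\{n(n-1)\}$. Since $\sum_ia_i=0$, we have $\sum_{i\ne l}a_ia_l=-\sum_ia_i^2$. Therefore

$$
r\|A_S\|^2=\frac1r\left\{\frac rn-\frac{r(r-1)}{n(n-1)}\right\}\sum_{i=1}^na_i^2
=\frac dn\cdot\frac1{n-1}\sum_{i=1}^na_i^2, \tag{6}
$$

which tends to $\sigma^2$ in probability by the law of large numbers, because $d/n\to1$.

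For each $S$, the observations $(y_i)_{i\in S}$ form an i.i.d. sample of size $r$, so $R^S$ has the distribution of $R_r$. Using $(u+v+w)^2\le3(u^2+v^2+w^2)$, we get

$$
E\big(r\|B_S\|^2\big)\le3\left\{rE(R_r^2)+\frac rn\,\sigma^2+\frac rd\,\sigma_y^2\right\}\longrightarrow0. \tag{7}
$$

Thus $\sqrt r\,\|A_S\|\xrightarrow{P}\sigma$ and, by Markov's inequality, $\sqrt r\,\|B_S\|\xrightarrow{P}0$. The triangle inequality gives $\sqrt r\,\|A_S+B_S\|\xrightarrow{P}\sigma$, which by (4) is (5). The last assertion follows because the family is finite and $V_n$ does not depend on $j$. $\square$

**Remark 1** For $k=2$ the assumptions are exactly those of Theorem 3 of Altman and Léger (1995). Only second moments are used, $r$ may grow arbitrarily slowly, and the correlation between the estimators is unrestricted. Subtracting two instances of (5) gives the conclusion of their expansion,

$$
CV_d(\hat\theta_1)-CV_d(\hat\theta_2)=(\sigma_1^2-\sigma_2^2)/r+o_P(1/r).
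$$

The triangle inequality in $L^2$ gives $nE(\hat\theta_j-\theta)^2\to\sigma_j^2$. Hence, under the assumptions of Theorem 3, $CV_d$ is asymptotically risk optimal whenever a single candidate has the smallest $\sigma_j^2$.

**Remark 2** The collection of training sets enters the proof only through the two fractions in (6). These are the same for any nonrandom collection of sets of size $r$ in which all indices occur equally often and all pairs occur equally often. The proof therefore applies unchanged to the balanced subsampling considered by Shao (1993) and by Altman and Léger (1995, Remark 4).

## 3 Examples

Two examples illustrate the hypotheses. Both use estimators as in Theorem 3 with zero remainder, $\hat\theta_j=\bar h_j$, for which the criterion can be computed exactly.

Let a subscript $S$ on a bar denote averaging over $i\in S$, and put $g(y)=h(y)+(r/d)y$. Since $\bar y-\bar y_{S^C}=(r/d)(\bar y_S-\bar y)$,

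$$
\bar h_S-\bar y_{S^C}=(\bar h-\bar y)+(\bar g_S-\bar g).
$$

The last term averages to zero over $S$, and its norm is given by identity (6) with $g$ in place of $h$. Let $s_h^2$ be the sample variance of the $h(y_i)$ and $s_{hy}$ their sample covariance with the $y_i$, both with divisor $n-1$. Then (4) becomes

$$
CV_d(\bar h)=V_n'+(\bar h-\bar y)^2+\frac d{rn}s_h^2+\frac2ns_{hy},
$$

where $V_n'$ does not depend on $h$. Suppose that $r/n\to\lambda\in(0,1]$, which includes fixed $d$. By the central limit theorem and the law of large numbers,

$$
n\{CV_d(\hat\theta_1)-CV_d(\hat\theta_2)\}\xrightarrow{D}
U_1^2-U_2^2+\frac{1-\lambda}{\lambda}(\sigma_1^2-\sigma_2^2)+2(c_1-c_2). \tag{8}
$$

Here $c_j=\operatorname{Cov}\{h_j(y_1),y_1\}$, and $(U_1,U_2)$ is centered Normal with the covariance matrix of $(h_1(y_1)-y_1,\ h_2(y_1)-y_1)$. In both examples the data are $N(0,1)$.

1. Take $h_1(y)=2y$ and $h_2(y)=y^3$, so that $\sigma_1^2=4$ and $\sigma_2^2=15$. The vector $(U_1,U_2)$ is nonsingular, so the limit in (8) takes both signs with positive probability, whatever the value of $\lambda$. The condition $r/n\to0$ therefore cannot be removed from Theorem 3.

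2. Take $h_1(y)=y$ and $h_2(y)=y+y^2-1$. Now $\sigma_1^2=1$, $\sigma_2^2=3$, $c_j=K_j=1$, $U_1=0$ and $U_2\sim N(0,2)$. For CV with fixed $d$, by (8), and for ARS, by (3), $n$ times the difference of the criteria converges in distribution to $-U_2^2$, which is negative almost surely. Both criteria thus choose $\hat\theta_1$, the estimator of smaller risk, with probability tending to 1.

In the second example the correlation of the two estimators is $1/\sqrt3$, and that of $\bar y$ with $\hat\theta_1-\hat\theta_2$ is 0. The pair therefore meets the hypotheses of Theorem 2 and Corollary 1 of Altman and Léger (1995), which assert that ARS (for $p=1/2$) and CV with fixed $d$ are not asymptotically risk optimal. Those assertions cannot hold for every admissible pair, and this is why the second half of our Theorem 2 assumes a nonsingular $(U_1,U_2)$. Their Theorem 3 is unaffected.

## 4 Conclusion

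Under squared error, leave-$d$-out CV chooses the location estimator whose training estimates are closest, in Euclidean distance, to the validation means. Suppose the data have finite variance, the estimator is an average up to a remainder of mean square $o(1/n)$, and $r\to\infty$ with $r/n\to0$. Then this distance equals the standard deviation of a mean sampled without replacement, up to an error $o_P(r^{-1/2})$, and the theorem of Altman and Léger follows. The bound (7) shows the role of each condition on the split: $r\to\infty$ removes the nonlinear remainder, and $r/n\to0$ removes the errors of the full-sample and validation averages.
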